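\documentclass[12pt]{article}
\usepackage[left=2cm, right=2cm, top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\def\sse{\subseteq}
\def\E{\mathbb{E}}
\def\opt{\mathsf{OPT}}
\def\lat{\mathsf{LAT}}
\def\elat{\mathsf{ELAT}}
\def\trp{\mathsf{TRP}}
\def\st{\mathsf{st}}
\def\tsp{\mathsf{tsp}}
\def\alt{\mathsf{alt}}
\def\cost{\mathsf{cost}}
\def\pen{\mathsf{pen}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Approximability of the A Priori Traveling Repairman\\ under Correlated Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the {\em a priori} traveling repairman problem, a master tour on an $n$-vertex metric is fixed in advance and then shortcut to a random set of active vertices. Its cost is the expected sum of their arrival times. A constant-factor approximation is known when the vertices are active independently. We study arbitrary distributions, and write $k$ for the largest possible number of active vertices.

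When the distribution is an explicit list of scenarios, we prove that the problem is NP-hard to approximate within $n^{0.216}$, and within $k^{1/2-\epsilon}$, even on tree metrics. In the Euclidean plane it is NP-hard to approximate within $k^{1/3-\epsilon}$. Both exponents of $k$ are tight: tours that ignore the distribution achieve $O(\sqrt k)$ on trees and $O(k^{1/3}\log k)$ in the plane. In general metrics, the worst-case loss of the best master tour against re-optimization is $n^{1/3}$ up to a logarithmic factor, and so is the best ratio attainable from polynomially many samples. For explicit scenarios we go below this bound, with a randomized $O(n^{1/4}\log^2 n)$-approximation algorithm.
\end{abstract}

\noindent{\bf Keywords:} Minimum Latency, A Priori Optimization, Correlated Demands, Hardness of Approximation

\section{Introduction}

A service provider that sees a different set of customers each day may prefer a fixed visiting order to a new route each morning. {\em A priori} optimization~(\cite{Jaillet,BJO}) formalizes this choice. One {\em master tour} through all potential customers is selected using the demand distribution, and the customers who need no service on a given day are skipped.

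This paper concerns the {\em a priori} traveling repairman problem (TRP), where the cost of a day is the total time that its customers wait. Van Ee and Sitters~\cite{ES} found a constant-factor approximation when customers are active independently with a common probability. G{\o}rtz, Nagarajan and Navidi~\cite{GNN} extended this to unequal probabilities. Both results depend on independence. However, repair requests often have a common cause, such as a storm or an outage, and the empirical distribution of past days is rarely a product distribution. So it is natural to ask what can be guaranteed for correlated demands.

Two neighboring problems suggest that the answer should be polylogarithmic. The {\em a priori} traveling salesman problem (TSP) has an $O(\log n)$-approximation for every distribution~(\cite{SS}), and the {\em adaptive} TRP has a polylogarithmic approximation for every explicitly listed distribution~(\cite{GNR}). We show that the answer for {\em a priori} TRP is polynomial. On trees and in the plane we determine the exact exponent as a function of the number of customers per day.

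\subsection{Problem Definition.}

Let $(V,d)$ be a symmetric metric with $n=|V|$ and root $r\in V$. As in~\cite{GNN}, distinct vertices may be co-located. A master tour $\tau$ is an ordering of $V$ that starts at $r$. For an active set $A\sse V\setminus\{r\}$, the repairman leaves $r$ and visits $A$ in the order of $\tau$. The {\em latency} $\lat^A_\tau(v)$ is the distance traveled until $v\in A$ is visited, and $\lat_\tau^A=\sum_{v\in A}\lat_\tau^A(v)$. Given a distribution $\Pi$ on active sets, define
$$\elat_\tau=\E_{A\gets\Pi}\left[\lat_\tau^A\right],\qquad \opt=\min_\tau\elat_\tau,\qquad \trp(A)=\min_\tau\lat_\tau^A\;.$$
Approximation ratios are measured against $\opt$, in expectation for randomized algorithms. Re-optimizing every day costs $\E[\trp(A)]\le\opt$, and the ratio $\opt/\E[\trp(A)]$ is the {\em adaptivity gap}.

The sets in the support of $\Pi$ are called {\em scenarios}. We use $k\ge2$ for an upper bound on their size; it may grow with $n$. In the {\em scenario model}, the input lists all scenarios and their probabilities. In the {\em black-box model}, the algorithm can only draw independent samples from $\Pi$. A {\em tree metric} is given by an edge-weighted tree that has $V$ among its nodes.

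\subsection{Results.}

Our main result is that correlations make the problem polynomially hard to approximate. Let $\varphi=(1+\sqrt5)/2$, so that $\frac1{3+\varphi}=0.2165\ldots$ and $\frac1{5+\varphi}=0.1511\ldots$

\begin{theorem}\label{thm:hard}
For every fixed $\epsilon>0$, {\em a priori} TRP in the scenario model is NP-hard to approximate
\begin{itemize}
\item[(a)] within $n^{1/(3+\varphi)-\epsilon}$, and within $k^{1/2-\epsilon}$, on tree metrics with all distances in $\{0,1\}$;
\item[(b)] within $n^{1/(5+\varphi)-\epsilon}$, and within $k^{1/3-\epsilon}$, in the Euclidean plane.
\end{itemize}
\end{theorem}

The same ratios are therefore impossible for randomized polynomial-time algorithms unless $\mathrm{NP}\sse\mathrm{BPP}$. In contrast, the deterministic TRP has approximation schemes on both of these classes of metrics~(\cite{Sitters}). Both exponents of $k$ are matched by algorithms that never look at the distribution.

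\begin{theorem}\label{thm:obl}
Given only the rooted metric and $k$, one can compute in polynomial time a master tour $\tau$ such that $\E_\tau[\lat_\tau^A]\le\rho\cdot\trp(A)$ for every $A$ with $|A|\le k$, where
\begin{itemize}
\item[(a)] $\rho=O(\min\{\sqrt k,n^{1/3}\})$ on tree metrics, deterministically;
\item[(b)] $\rho=O(k^{1/3}\log k)$ in the Euclidean plane, deterministically;
\item[(c)] $\rho=O(\min\{\sqrt k,n^{1/3}\}\cdot\log n)$ on general metrics, with randomization.
\end{itemize}
\end{theorem}

Averaging over $A$ shows that $\rho$ bounds the adaptivity gap, and also the approximation ratio in both models. The next result shows that (a) is tight, and (c) is tight up to its logarithm, for the adaptivity gap and for the black-box model. It also concerns {\em consecutive} tours, which visit each set of co-located vertices without interruption. A central step of~\cite{GNN} is that some consecutive tour is optimal under uniform independent probabilities. Under correlations, consecutive tours can lose a polynomial factor.

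\begin{theorem}\label{thm:gap}
For each integer $K\ge2$, each of the following holds on some tree metric with $n=O(K^3)$, for distributions with $k=O(K^2)$.
\begin{itemize}
\item[(a)] Some distribution has adaptivity gap $\Omega(K)$.
\item[(b)] For every $q$, every black-box algorithm that draws at most $q$ samples has ratio $\Omega(K)$ on some distribution.
\item[(c)] For some distribution, every consecutive master tour has expected latency $\Omega(K)\cdot\opt$.
\end{itemize}
\end{theorem}

Finally, an explicit list of scenarios allows a ratio that is polynomially smaller than the adaptivity gap.

\begin{theorem}\label{thm:alg}
There is a randomized polynomial-time $O(n^{1/4}\log^2n)$-approximation algorithm for {\em a priori} TRP in the scenario model, on general metrics.
\end{theorem}

We do not determine the exact exponent of $n$ in the scenario model. Theorems~\ref{thm:hard} and~\ref{thm:alg} place it between $0.2165$ and $0.25$, assuming $\mathrm{NP}\not\sse\mathrm{BPP}$.

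\subsection{Related Work.}

The closest results are the constant-factor algorithms of~\cite{ES,GNN} for independent activations. We are not aware of an earlier nontrivial approximation ratio, or of an earlier polynomial hardness result, for correlated {\em a priori} TRP.

More is known for {\em a priori} TSP. Shmoys and Talwar~\cite{ST} gave a constant-factor approximation in the independent case. Schalekamp and Shmoys~\cite{SS} handled all distributions by a random tree embedding, which is also our first step in general metrics. Gorodezky et al.~\cite{GKSS} transferred lower bounds from distribution-free tours to the black-box model, and Theorem~\ref{thm:gap}(b) follows that idea. Van Ee et al.~\cite{EIJS} proved APX-hardness in the scenario model. For asymmetric distances and independent activations, Christalla et al.~\cite{CPT} found a polynomial adaptivity gap and a quasi-polynomial time algorithm that beats it. In the adaptive TRP of~\cite{GNR}, demands are discovered on arrival and the route may react to them, so no common order is required.

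Our reduction passes through the problem of minimizing color changes under precedence constraints. Hardness results for problems of this kind with a single scenario appear in~\cite{JL,BKN,CMRS}. Those need more than two colors, whereas we use two colors and many scenarios. The idea of encoding a graph so that only non-adjacent jobs can run side by side was used for shop scheduling by Mastrolilli and Svensson~\cite{MS}. Our way of extracting an exactly ordered subsequence adapts the binary-search test for sortedness of Erg\"un et al.~\cite{EKKRV}. The algorithms use geometrically growing subtours, as in Blum et al.~\cite{BCCPRS}, and dense sets in the style of Sidney~\cite{Sidney}.

\section{Hardness of {\em A Priori} TRP with Correlated Distribution}\label{sec:hard}

We reduce from graph coloring. Throughout this section, $G$ is a graph on the vertex set $[\nu]=\{1,\dots,\nu\}$, with chromatic number $\chi$ and independence number $\alpha$. We use the gap that underlies the inapproximability of the chromatic number, due to Feige and Kilian and derandomized by Zuckerman.

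\begin{theorem}[\cite{FK,Zuckerman}]\label{thm:col}
For every fixed $\delta>0$, it is NP-hard to distinguish graphs with $\chi\le\nu^\delta$ from graphs with $\alpha\le\nu^\delta$.
\end{theorem}

The reduction has two kinds of scenarios. The first kind activates many co-located vertices and a few scattered ones. It is expensive unless the co-located vertices come first, so it acts as a precedence constraint. The second kind activates vertices at two locations, and charges for every move between them. We first describe this structure without the metric.

\paragraph{Patterns.} A {\em pattern} is a partial order $P$ in which each element $x$ is red or blue and has a {\em penalty} $\omega(x)>0$. It comes with a list of {\em tests} $S\sse P$, each with a weight $\lambda_S>0$. A {\em schedule} $\sigma$ is an ordering of a subset of $P$ that respects the partial order. It is {\em complete} if it omits no element. Let $\alt_\sigma(S)$ be the number of color changes in the restriction of $\sigma$ to $S$, and let
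$$\cost(\sigma)=\sum_S\lambda_S\cdot\alt_\sigma(S),\qquad \pen(\sigma)=\sum_{x\text{ omitted by }\sigma}\omega(x)\;.$$
Orders are placed {\em in series} by making all elements of each precede all elements of the next. They are placed {\em in parallel} by taking their disjoint union. A {\em pair} is a red element followed in series by a blue element.

Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers. Pattern $P_0$ is a pair. Both of its elements have penalty $1$, and its only test is $P_0$ itself, with weight $1$. For $h\ge1$, set
\begin{equation}\label{eq:par}
t=F_{2h-1},\qquad w=\nu^t,\qquad m=\nu^{F_{2h-2}}\;.
\end{equation}
A {\em padding} consists of $w$ pairs in series. A {\em block} consists of a padding, a copy of $P_{h-1}$ called its {\em core}, and a second padding, in series. A {\em track} consists of $m$ blocks in series. Pattern $P_h$ consists of $w$ tracks in parallel, indexed by the tuples $u\in[\nu]^t$. We write $(u,j)$ for block $j$ of track $u$. Each padding element has penalty $2/(w^2m)$, and each core element has $1/(wm)$ times its penalty in $P_{h-1}$. The tests are as follows.
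\begin{itemize}
\item {\em Edge tests.} For each $i\in[t]$ and each ordered pair $(a,b)$ of adjacent vertices of $G$, take the red elements of all tracks with $u_i=a$ and the blue elements of all tracks with $u_i=b$. This test has weight $3$.
\item {\em Inherited tests.} For each $j\in[m]$ and each test $S$ of $P_{h-1}$, take $\bigcup_u S_{u,j}$, where $S_{u,j}$ is the copy of $S$ in the core of block $(u,j)$. This test has weight $\lambda_S/m$.
\end{itemize}

\paragraph{Separators.} The reduction uses $P=P_h$ for a constant $h\ge2$, and $O_h(\cdot)$ hides factors that depend only on $h$. In the construction of $P$, replace each series composition by a balanced binary tree of two-part series compositions. For each two-part composition, with first part $Q\sse P$ and second part $Q'\sse P$, introduce a {\em separator} $z$ with {\em arcs} $(x,z)$ for $x\in Q$ and $(z,y)$ for $y\in Q'$. Add one more separator $z^*$ with arcs $(x,z^*)$ for all $x\in P$. Elements of $P$ and separators are called {\em objects}; there are at most $2|P|$ of them. Each arc $e$ has exactly one end in $P$, which we denote by $x_e$. The following properties hold by construction.
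\begin{itemize}
\item[(P1)] If $x$ precedes $y$ in $P$, then $(x,z)$ and $(z,y)$ are arcs for some separator $z$.
\item[(P2)] The separators can be inserted into any complete schedule so that all arcs point forward.
\item[(P3)] Each element of $P$ lies on $O_h(\log\nu)$ arcs.
\end{itemize}

\paragraph{Sites.} Given an integer $\ell\ge2$, we need a root, $K\ge\ell$ points called {\em sites} and numbered $1,\dots,K$, and a permutation $\theta$ of the sites, such that:
\begin{itemize}
\item[(S1)] any two of these $K+1$ points are at distance at least $\ell/K$ and at most $1$;
\item[(S2)] the path through sites $1,2,\dots,K$ has length at most $\ell$;
\item[(S3)] $d(s,\theta(s))\ge1/4$ for every site $s$.
\end{itemize}
In the {\em tree case}, take $K=\ell$, let all distances be $1$, and let $\theta$ be a cyclic shift. These points are the leaves of a star. In the {\em planar case}, put the root at the origin and take the $K=4\ell^2$ sites $\frac1{4\ell}(a,b)$ with $a,b\in[2\ell]$. Number them row by row in alternating directions, and let $\theta$ add $\ell$ to $a$ modulo $2\ell$.

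Algorithm~\ref{alg:red} gives the full reduction. For fixed $h$ it runs in time polynomial in $\nu$. We may assume that $\nu$ exceeds any given function of $h$, since smaller graphs can be handled by enumeration.

\begin{algorithm}[ht]
\caption{Reducing graph $G$ to an instance of {\em a priori} TRP}\label{alg:red}
\begin{algorithmic}[1]
\State Construct $P=P_h$ with its separators and arcs.
\State Set $F\gets F_{2h}$ and $\ell\gets\nu^F$. Construct the $K$ sites, and set $W\gets K\ell$.
\State For each object $o$ and site $s$, place a {\em bundle} $B(o,s)=\{v(o,s,c):c\in[W]\}$ of $W$ vertices at $s$.
\State For each arc $e=(o,o')$, $s\in[K]$ and $c\in[W]$, create an {\em arc scenario} of weight $\omega(x_e)/(KW)$:
$$B(o,s)\cup\{v(o',s',c):s'\in[K]\}\;.$$
\State For $x\in P$, let $v_{s,c}(x)$ be $v(x,s,c)$ if $x$ is red, and $v(x,\theta(s),c)$ if $x$ is blue.
\State For each test $S$, $s,s'\in[K]$ and $c\in[W]$, create a {\em test scenario} of weight $\lambda_S/(K^2W)$:
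$$\{v_{s,c}(x):x\in S\}\cup B(z^*,s')\;.$$
\State Give each scenario a probability proportional to its weight.
\end{algorithmic}
\end{algorithm}

We work with the following objective, which is a fixed multiple of $\elat_\tau$:
$$C(\tau)=\frac1W\sum_{\text{scenarios }A}\mathrm{weight}(A)\cdot\lat^A_\tau\;.$$

\subsection{Overview of Analysis.}

The two kinds of tests pull in opposite directions. Inherited tests reward running many tracks side by side, because the tracks then share their color changes. Edge tests penalize this unless the tracks are non-adjacent in every coordinate. Thus a coloring of $G$ gives a cheap schedule (Lemma~\ref{lem:yes}), while the absence of large independent sets multiplies the cost by $w/\alpha^t$ at each level (Lemma~\ref{lem:no}). The second argument needs paddings as long as the number of tracks, and as many blocks per track as the cost of a core. Making cores about as large as paddings then leads to the Fibonacci exponents.

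Section~\ref{subsec:overall} transfers these bounds to master tours. A tour may violate some precedence constraints and may split bundles, so it need not define a complete schedule. This is why schedules may omit elements at a penalty. Section~\ref{subsec:prec} shows that the arc scenarios pay for these penalties.

\subsection{Analysis for the pattern.}

\begin{lemma}\label{lem:size}
Pattern $P_h$ has at most $(4h+2)\nu^{F_{2h+1}}$ elements, total test weight at most $1+3F_{2h}\nu^2$, and total penalty $8h+2$.
\end{lemma}
\begin{proof}
The claims hold for $h=0$. For $h\ge1$, induction gives $|P_{h-1}|\le(4h-2)w$. Hence $|P_h|=wm(|P_{h-1}|+4w)\le(4h+2)w^2m$, and $w^2m=\nu^{F_{2h+1}}$. The inherited tests have the same total weight as the tests of $P_{h-1}$, and the edge tests add at most $3F_{2h-1}\nu^2$. The cores together have the same total penalty as $P_{h-1}$, and the $4w^2m$ padding elements add $8$.
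\end{proof}

\begin{lemma}\label{lem:yes}
Pattern $P_h$ has a complete schedule whose restriction to each test has at most $2\chi^{F_{2h}}$ maximal runs of equal color.
\end{lemma}
\begin{proof}
This is clear for $h=0$. For $h\ge1$, let $\sigma'$ be such a schedule of $P_{h-1}$. Partition $G$ into $\chi$ independent sets. Put tracks $u$ and $u'$ in the same {\em class} if $u_i$ and $u'_i$ lie in the same part for every $i$. There are $\chi^t$ classes, and we schedule them one after another. Within a class, do the following for $j=1,\dots,m$. First schedule the first paddings of all its blocks $(u,j)$, one padding at a time. Then go through the elements $x$ in the order $\sigma'$, and for each $x$ schedule its copies in all these blocks. Finally schedule the second paddings. This respects the partial order.

Within a class, an edge test contains only one color, because adjacent vertices $a,b$ cannot both occur in coordinate $i$. Within a class, an inherited test has as many runs as the corresponding test has in $\sigma'$. So each test has at most $\chi^t\cdot2\chi^{F_{2h-2}}=2\chi^{F_{2h}}$ runs in total.
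\end{proof}

\begin{lemma}\label{lem:no}
Let $g_h=(\nu/\alpha)^{F_{2h}}$. Every schedule $\sigma$ of $P_h$ satisfies $\cost(\sigma)\ge g_h\cdot(1-\pen(\sigma))$.
\end{lemma}
\begin{proof}
For $h=0$, the complete schedule has cost $1$ and every other schedule has penalty at least $1$. Let $h\ge1$. Below, tracks, blocks and paddings are those of the top level of $P_h$.

Let $T$ be the sum of $\alt_\sigma(S)$ over all edge tests, so these tests contribute $3T$ to the cost. For each color change in an edge test, cut $\sigma$ just before the later of the two elements involved. This divides $\sigma$ into at most $T+1$ intervals, which we call {\em epochs}. Within an epoch, each edge test contains only one color.

Call a track {\em live} in an epoch if that epoch contains both a red and a blue element of the track. If $u$ and $u'$ are live in the same epoch, then $u_i$ and $u'_i$ are non-adjacent for every $i$. Otherwise the edge test for $i$ and $(u_i,u'_i)$ would contain both colors there. So the $i$th coordinates of the live tracks form an independent set, and
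\begin{equation}\label{eq:live}
\text{each epoch has at most }\beta:=\alpha^t\text{ live tracks.}
\end{equation}

Call a padding {\em anchored} if both elements of one of its pairs are scheduled in the same epoch. Fix one such pair as its {\em anchor}. Call a block {\em confined} if both of its paddings are anchored and the two anchors lie in the same epoch. Let $\Delta$ be the number of paddings from which $\sigma$ omits at least $w/2$ elements. We count the blocks that are not confined.

\begin{itemize}
\item Consider an unanchored padding with fewer than $w/2$ omitted elements. At least $w/2$ of its pairs have both elements scheduled, and each of these pairs has a cut between its elements. Padding pairs of the same track span disjoint intervals of $\sigma$. So each track has at most $2T/w$ such paddings. Since there are $w$ tracks, at most $\Delta+2T$ blocks have an unanchored padding.
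\item Consider a block whose two anchors lie in different epochs. Charge it to its track and the epoch of its second anchor. This is not the first epoch, and the track is live in it. A later block of the same track has its first anchor in this epoch or after it. So if that block is also charged, it is charged to a strictly later epoch. By~\eqref{eq:live}, at most $\beta T$ blocks are charged.
\end{itemize}
As $\beta\ge1$, at least $wm-\Delta-3\beta T$ blocks are confined.

The scheduled elements of the core of a confined block lie between its two anchors. So they lie in a single epoch, in which the track is live. Fix $j\in[m]$ and a test $S$ of $P_{h-1}$. By~\eqref{eq:live}, at most $\beta$ of the confined blocks $(u,j)$ belong to any one epoch. Passing to a subsequence cannot increase the number of color changes. Hence, within that epoch, $\bigcup_uS_{u,j}$ has at least as many color changes as $S_{u,j}$ has for any one of these blocks. Summing over epochs,
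$$\alt_\sigma\Big(\bigcup_uS_{u,j}\Big)\;\ge\;\frac1\beta\sum_{u\,:\,(u,j)\text{ confined}}\alt_\sigma(S_{u,j})\;.$$
Let $\sigma_{u,j}$ be the restriction of $\sigma$ to the core of $(u,j)$, with cost and penalty measured in $P_{h-1}$. Multiply the last inequality by $\lambda_S/m$, sum over $S$ and $j$, and apply induction:
$$\cost(\sigma)-3T\;\ge\;\frac1{\beta m}\sum_{(u,j)\text{ confined}}\cost(\sigma_{u,j})\;\ge\;\frac{g_{h-1}}{\beta m}\Big(wm-\Delta-3\beta T-\sum_{u,j}\pen(\sigma_{u,j})\Big)\;.$$
Each padding counted by $\Delta$ contributes at least $1/(wm)$ to $\pen(\sigma)$. Therefore $\Delta+\sum_{u,j}\pen(\sigma_{u,j})\le wm\cdot\pen(\sigma)$, and
$$\cost(\sigma)\;\ge\;\frac{w\,g_{h-1}}{\beta}\,(1-\pen(\sigma))+3T\Big(1-\frac{g_{h-1}}m\Big)\;.$$
By~\eqref{eq:par} we have $wg_{h-1}/\beta=g_h$ and $g_{h-1}\le m$, which completes the induction.
\end{proof}

\subsection{Overall analysis including the metric.}\label{subsec:overall}

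Since $h\ge2$, we have $F_{2h+1}<2F$. So Lemma~\ref{lem:size} gives $|P|\le\nu^{2F}\le W$ for large $\nu$. It follows that every scenario has at most $2W$ vertices.

\begin{lemma}\label{lem:touryes}
Some master tour $\tau$ has $C(\tau)=O_h(\nu^2\chi^F)$.
\end{lemma}
\begin{proof}
Extend the schedule of Lemma~\ref{lem:yes} to all objects using (P2). Let $\tau$ visit the objects in this order, going through the bundles $B(o,1),\dots,B(o,K)$ of each object $o$ in turn.

In an arc scenario $A$ the bundle comes first, and its vertices have latency at most $1$. By (S1) and (S2), the other $K$ vertices have latency at most $\ell+2$. Thus
\begin{equation}\label{eq:arcyes}
\lat^A_\tau\le W+K(\ell+2)\le4W\;.
\end{equation}
In a test scenario, the repairman moves once for each run of the test and at most once more to reach the bundle of $z^*$. So every latency is at most $2\chi^F+1$, and the total is at most $6\chi^FW$. By Lemma~\ref{lem:size} and (P3), the arc scenarios have total weight $O_h(\log\nu)$ and the test scenarios have total weight $O_h(\nu^2)$.
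\end{proof}

The converse uses the following lemma, which is proved in Section~\ref{subsec:prec}.

\begin{lemma}\label{lem:prec}
For every master tour $\tau$ there is a random schedule $\sigma$ of $P$ such that
$$C(\tau)\;\ge\;\frac18\,\E[\cost(\sigma)]+\frac\ell2\,\E[\pen(\sigma)]\;.$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Since $g_h\le\ell$, Lemmas~\ref{lem:no} and~\ref{lem:prec} give $C(\tau)\ge g_h/8$ for every master tour. Apply Theorem~\ref{thm:col} with $\delta=1/F$. If $\chi\le\nu^\delta$, then $\min_\tau C(\tau)=O_h(\nu^3)$ by Lemma~\ref{lem:touryes}. If $\alpha\le\nu^\delta$, then $\min_\tau C(\tau)\ge\nu^{F-1}/8$. So for large $\nu$, an algorithm whose ratio on these instances is at most $\nu^{F-5}$ distinguishes the two cases. (It suffices to evaluate $C$ on its output within a factor of two, so irrational distances cause no difficulty.) The instances satisfy
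\begin{equation}\label{eq:nk}
n\le1+2|P|KW=O_h(\nu^{F_{2h+1}}K^2\ell)\qquad\text{and}\qquad k\le2K\ell\;.
\end{equation}
For a large enough constant $h$, each ratio in the theorem is at most $\nu^{F-5}$ (see Appendix~\ref{app:h}).
\end{proof}

Zero distances are not essential. Every scenario has total latency at least $W\ell/K\ge1$ under every tour. So separating co-located vertices by distances $o(1/n^2)$ changes all costs by a factor of $1+o(1)$.

\subsection{Ensuring the Precedence Property.}\label{subsec:prec}

\begin{proof}[Proof of Lemma~\ref{lem:prec}]
Each object has $KW$ vertices. For an arc $e=(o,o')$, let $\eta_e$ be the probability that a uniformly random vertex of $o'$ appears in $\tau$ before an independent uniformly random vertex of $o$. Let $H=\sum_e\omega(x_e)\eta_e$.

\paragraph{Arc scenarios.} Let $A$ be the arc scenario for $e,s,c$. By (S1), the latency of a vertex in $B(o,s)$ is at least $\ell/K$ times the number of vertices $v(o',s',c)$, $s'\in[K]$, that appear before it. Summing over the bundle and over all $s,c$ counts each of the $\eta_e(KW)^2$ inverted vertex pairs once. Hence
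\begin{equation}\label{eq:arcno}
\frac1{KW}\sum_{s,c}\lat_\tau^A\;\ge\;\frac1{KW}\cdot\frac\ell K\cdot\eta_e(KW)^2\;=\;\ell W\eta_e\;.
\end{equation}
So the arc scenarios contribute at least $\ell H$ to $C(\tau)$.

\paragraph{The schedule.} For each separator $z$, choose a median $\mu_z$ of its vertices in the order $\tau$. That is, at least half of the vertices of $z$ appear at or before $\mu_z$, and at least half appear at or after it. Call a vertex of $x\in P$ {\em misplaced} if it appears after $\mu_z$ for some arc $(x,z)$, or before $\mu_z$ for some arc $(z,x)$. If an arc $e$ makes a fraction $p$ of the vertices of $x_e$ misplaced, then $\eta_e\ge p/2$. So the misplaced fraction of the vertices of $x$ is at most $2\sum_{e:x_e=x}\eta_e$.

For $s\in[K]$ and $c\in[W]$, let $\sigma_{s,c}$ consist of the elements $x$ for which $v_{s,c}(x)$ is not misplaced, in the order in which $\tau$ visits these vertices. Suppose that $x$ precedes $y$ in $P$ and that both are included. For the separator $z$ given by (P1), $v_{s,c}(x)$ appears before $\mu_z$ and $v_{s,c}(y)$ appears after it. So $\sigma_{s,c}$ is a schedule. Let $\sigma=\sigma_{s,c}$ for uniformly random $s$ and $c$. Since $\theta$ is a permutation, $v_{s,c}(x)$ is a uniformly random vertex of $x$. Therefore $\E[\pen(\sigma)]\le2H$, and the arc scenarios contribute at least $\frac\ell2\E[\pen(\sigma)]$.

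\paragraph{Test scenarios.} Consider the test scenario for $S,s,s',c$. Every vertex $v_{s,c}(x)$ that is not misplaced appears before $\mu_{z^*}$. By (S3) and the triangle inequality, each vertex of $B(z^*,s')$ that appears at or after $\mu_{z^*}$ has latency at least $\alt_{\sigma_{s,c}}(S)/4$. On average over $s'$ there are at least $W/2$ such vertices. So the test scenarios contribute at least $\frac18\sum_S\lambda_S\E[\alt_\sigma(S)]=\frac18\E[\cost(\sigma)]$ to $C(\tau)$.
\end{proof}

\subsection{Unconditional lower bounds.}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Use the $K$ sites of the tree case, with $\ell=K$ and $W=K^2$.

(a) Place vertices $v(s,c)$, $c\in[W]$, at each site $s$. Let $A_{s,c}$ consist of all vertices at $s$ together with $v(s',c)$ for all $s'$. Serving site $s$ first shows that $\trp(A_{s,c})\le2K^2$. Under any master tour, the latency of a vertex at $s$ is at least the number of vertices $v(s',c)$, $s'\in[K]$, that appear at or before it. Summing over these vertices and over all $s,c$ counts every ordered pair of non-root vertices in which the first appears at or before the second. There are at least $K^6/2$ such pairs. So the average of $\lat_\tau^{A_{s,c}}$ over the $K^3$ choices of $(s,c)$ is at least $K^3/2$. The uniform distribution on these sets has adaptivity gap at least $K/4$.

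(b) We may assume $q\ge1$. Let $\Pi_{s,c}$ return $A_{s,c}$ with probability $p=1/(2q)$, and the empty set otherwise. Its optimal value is at most $2pK^2$. With probability at least $1/2$, all $q$ samples are empty, and then the distribution of the output tour does not depend on $(s,c)$. By the averaging in (a), the expected cost of the algorithm is at least $pK^3/4$ for some $(s,c)$.

(c) Take just two objects with one arc $e$ between them, and the uniform distribution on the arc scenarios of $e$. By~\eqref{eq:arcyes}, $\opt\le4W$. A consecutive tour orders vertices at different sites according to their sites alone, so $\eta_e\ge(K-1)/(2K)\ge1/4$. By~\eqref{eq:arcno}, its expected latency is at least $KW/4$.
\end{proof}

\section{Algorithms for {\em A Priori} TRP with Correlated Distribution}\label{sec:alg}

Except in Section~\ref{subsec:plane}, we work on a tree metric. This loses a factor of $O(\log n)$ in general metrics. Indeed, by~\cite{FRT} one can sample in polynomial time a tree metric $d'\ge d$ with $\E[d'(u,v)]\le O(\log n)\cdot d(u,v)$ for all $u,v$. (Co-located vertices are kept together.) For a fixed tour and active set, the total latency is a non-negative linear combination of distances. So the expected cost under $d'$ of the tour we compare against grows by $O(\log n)$, while the cost of our tour under $d$ is at most its cost under $d'$.

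Vertices at distance zero from $r$ can be visited first at no cost, so we assume that there are none. Root the tree at $r$ and fix a depth-first order. For $X\sse V$, let $\st(X)$ be the total length of the union of the paths from $r$ to $X$. This function is monotone and subadditive. Every walk from $r$ that visits $X$ has length at least $\st(X)$. Visiting $X$ in depth-first order and returning to $r$ takes length $2\,\st(X)$. Also, shortcutting does not increase any latency, so in every metric
\begin{equation}\label{eq:super}
\sum_i\trp(A_i)\le\trp(A)\qquad\text{for disjoint subsets }A_i\sse A\;.
\end{equation}

Algorithm~\ref{alg:rounds} orders a set $U\sse V\setminus\{r\}$ without using the distribution. It has a parameter $R\ge0$. Algorithm~\ref{alg:main} uses the scenarios through the following relaxed objective. For an ordering $\pi$ of $V\setminus\{r\}$, let $\pi[v]$ be the prefix that ends with $v$, and let
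$$\Phi(\pi)=\E_{A\gets\Pi}\Big[\sum_{v\in A}\st(A\cap\pi[v])\Big]\;.$$
Each term is at most the latency of $v$, so $\min_\pi\Phi(\pi)\le\opt$.

\begin{algorithm}[ht]
\caption{Procedure \textsc{Rounds}$(U,R)$}\label{alg:rounds}
\begin{algorithmic}[1]
\For{integers $i$ in increasing order}
\State Find $X_i\sse U$ minimizing $\st(X_i)-R2^i|X_i|/|U|$.
\State $U_i\gets\big(X_i\cup\{v\in U:d(r,v)\le2^i\}\big)\setminus\bigcup_{j<i}U_j$.
\EndFor
\State \Return the tour that visits the sets $U_i$ by increasing $i$, each in depth-first order.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Master tour for explicit scenarios on a tree}\label{alg:main}
\begin{algorithmic}[1]
\State Find an ordering $\pi$ with $\Phi(\pi)\le O(\log^2n)\cdot\opt$, using Lemma~\ref{lem:fas}.
\State Cut $\pi$ into consecutive groups $V_1,V_2,\dots$ of size $b=\lceil(n\log^3n)^{3/4}\rceil$; the last may be smaller.
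\State $\tau_j\gets\textsc{Rounds}(V_j,|V_j|^{1/3})$ for each $j$.
\State \Return the concatenation $\tau$ of $\tau_1,\tau_2,\dots$
\end{algorithmic}
\end{algorithm}

Comparing $X_i$ with $\emptyset$, and with $X_i\cup Y$, gives
\begin{equation}\label{eq:dense}
\st(X_i)\le R2^i\qquad\text{and}\qquad\st(Y)\ge R2^i|Y|/|U|\quad\text{for all }Y\sse U\setminus X_i\;.
\end{equation}
In particular, $X_i$ and $U_i$ are empty while $\max\{1,R\}2^i<\min_{v\in U}d(r,v)$. All of $U$ is assigned once $2^i\ge\max_{v\in U}d(r,v)$. So only polynomially many values of $i$ matter. Each $X_i$ is found by a bottom-up pass that keeps a child subtree exactly when its best net reward exceeds the length of the edge to it.

\subsection{Overview of Analysis.}

A tour does badly when a long trip through scattered vertices delays many other vertices. Scattered vertices have a large total latency among themselves, even under re-optimization. This alone gives the bound $O(\sqrt k)$. The sets $X_i$ move dense regions forward by a factor of $R$ in time, so any large set that is left behind must itself be scattered. Balancing the two effects gives $O(n^{1/3})$ (Section~\ref{subsec:one}). Algorithm~\ref{alg:main} pays this ratio only within groups of size $b$. Between groups it loses roughly the number of groups, $n/b$, against the relaxation $\Phi$ (Section~\ref{subsec:all}).

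\subsection{Analysis for a single group.}\label{subsec:one}

\begin{lemma}\label{lem:scatter}
If $d(r,v)\le D$ for all $v\in Y$, then $\st(Y)^2\le2D\cdot\trp(Y)$.
\end{lemma}
\begin{proof}
Let $s_j$ be the value of $\st$ on the first $j$ vertices of an optimal tour for $Y$. Then $0\le s_j-s_{j-1}\le D$, and the $j$th latency is at least $s_j$. So $\st(Y)^2=\sum_j(s_j-s_{j-1})(s_j+s_{j-1})\le2D\sum_js_j\le2D\cdot\trp(Y)$.
\end{proof}

\begin{lemma}\label{lem:rounds}
Let $\tau$ be the output of Algorithm~\ref{alg:rounds} and let $A\sse U$. If $R=0$, then $\lat^A_\tau\le15\sqrt{|A|}\cdot\trp(A)$. If $R=|U|^{1/3}$, then $\lat_\tau^A\le28|U|^{1/3}\cdot\trp(A)$.
\end{lemma}
\begin{proof}
Let $A_i=A\cap U_i$ and $Z_i=\trp(A_i)$. Each $v\in A_i$ has $d(r,v)>2^{i-1}$, so $Z_i\ge2^{i-1}|A_i|$. Moreover, $A_i$ is disjoint from $X_{i-1}$. By~\eqref{eq:dense}, the $j$th vertex of any tour of $A_i$ has latency at least $jR2^{i-1}/|U|$, so $Z_i\ge R2^i|A_i|^2/(4|U|)$. Thus
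\begin{equation}\label{eq:count}
|A_i|\le\sqrt{MZ_i/2^i},\qquad\text{where $M=2|A|$ if $R=0$, and $M=4|U|/R$ if $R>0$.}
\end{equation}
The vertices of $A_j\setminus X_j$ lie within distance $2^j$ of the root. So~\eqref{eq:dense} and Lemma~\ref{lem:scatter} give $\st(A_j)\le R2^j+\sqrt{2^{j+1}Z_j}$. Returning to the root after each $A_j$ can only increase latencies. Hence, for $v\in A_i$,
$$\lat_\tau^A(v)\;\le\;2\sum_{j\le i}\st(A_j)\;\le\;8R\cdot d(r,v)+2\sum_{j\le i}\sqrt{2^{j+1}Z_j}\;.$$
Sum over $v$, using $\sum_{v\in A}d(r,v)\le\trp(A)$ and~\eqref{eq:count}:
$$\lat_\tau^A\;\le\;8R\cdot\trp(A)+2\sqrt{2M}\,\sum_{q\ge0}2^{-q/2}\sum_i\sqrt{Z_iZ_{i-q}}\;.$$
By Cauchy--Schwarz and~\eqref{eq:super}, each inner sum is at most $\trp(A)$. Since $2\sqrt2/(1-2^{-1/2})<10$, we get $\lat_\tau^A\le(8R+10\sqrt M)\cdot\trp(A)$. Both claims follow.
\end{proof}

Take $U=V\setminus\{r\}$, with $R=0$ if $k\le n^{2/3}$ and $R=|U|^{1/3}$ otherwise. This proves Theorem~\ref{thm:obl}(a), and the tree embedding gives (c). For Theorem~\ref{thm:alg} we also need to bound the length of the tour.

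\begin{lemma}\label{lem:length}
Let $R=|U|^{1/3}$ and $A\sse U$. The closed tour from $r$ that visits $A$ in the order of Algorithm~\ref{alg:rounds} has length $O(\log n)\cdot\st(A)$.
\end{lemma}
\begin{proof}
Assume $A\ne\emptyset$, and let $D=\max_{v\in A}d(r,v)\le\st(A)$. The length is at most $2\sum_i\st(A\cap U_i)$. Since $R\ge1$, every $v\in U_i$ satisfies $2^{i-1}<d(r,v)\le R2^i$. So the terms with $2^i\ge2D$ vanish. The terms with $R2^i\le D/n$ involve at most $n$ vertices, each within distance $D/n$ of the root, and sum to at most $D$. There are $O(\log n)$ other terms, each at most $\st(A)$.
\end{proof}

\subsection{Overall analysis including the scenarios.}\label{subsec:all}

We use the following result of Even et al.~\cite{ENSS} on subset feedback arc sets. Given an arc-weighted digraph and a set $X$ of at least two nodes, one can find in polynomial time a set of arcs that meets every directed cycle through $X$, and whose weight is $O(\log^2|X|)$ times the minimum.

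\begin{lemma}\label{lem:fas}
In the scenario model, $\Phi$ can be minimized within a factor of $O(\log^2n)$ in polynomial time.
\end{lemma}
\begin{proof}
Consider all triples $(A,v,e)$, where $A$ is a scenario, $v\in A$, and $e$ is a tree edge that is not on the path from $r$ to $v$. The weight of the triple is the probability of $A$ times the length of $e$; triples of weight zero are discarded. An ordering {\em violates} the triple if some vertex of $A$ below $e$ precedes $v$. Then $\Phi(\pi)$ equals the constant $\E[\sum_{v\in A}d(r,v)]$ plus the total weight of the triples violated by $\pi$.

Construct a digraph on $X=V\setminus\{r\}$ with one additional node $y$ for each triple $(A,v,e)$. Add the arc $(v,y)$, and the arcs $(y,u)$ for all $u\in A$ below $e$. Each of these arcs gets the weight of the triple. Every directed cycle passes through $X$.

Given an ordering $\pi$, delete the arc $(v,y)$ of each violated triple. Every remaining path $v\to y\to u$ goes forward in $\pi$, so no cycle remains. Conversely, given a set of arcs that meets all cycles, delete it and order $X$ according to a topological order of what remains. A triple can then be violated only if an arc at its node was deleted. So the algorithm of~\cite{ENSS} gives the required ordering.
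\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Fix a scenario $A$ and a vertex $v\in A\cap V_j$. There are at most $n/b$ groups before $V_j$, and each is contained in $\pi[v]$. We may bound latencies by returning to the root after every group. Lemma~\ref{lem:length} then gives
$$\lat_\tau^A(v)\;\le\;\frac nb\cdot O(\log n)\cdot\st(A\cap\pi[v])+\lat_{\tau_j}^{A\cap V_j}(v)\;.$$
By Lemma~\ref{lem:rounds} and~\eqref{eq:super}, the last terms sum over $v\in A$ to at most $28b^{1/3}\cdot\trp(A)$. Taking expectations and applying Lemma~\ref{lem:fas},
$$\elat_\tau\;\le\;O\Big(\frac{n\log n}b\Big)\cdot\Phi(\pi)+28b^{1/3}\cdot\E[\trp(A)]\;\le\;O\Big(\frac{n\log^3n}b+b^{1/3}\Big)\cdot\opt\;.$$
By the choice of $b$, the ratio on trees is $O(n^{1/4}\log^{3/4}n)$. With the tree embedding it is $O(n^{1/4}\log^{7/4}n)$, which proves the theorem.
\end{proof}

\subsection{Analysis for the Euclidean plane.}\label{subsec:plane}

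Let $\tsp(Y)$ be the length of a shortest closed tour through $Y\cup\{r\}$. We use two classical facts. First, there is an absolute constant $\kappa$ such that $\tsp(Y)\le\kappa D\sqrt{|Y|}$ whenever $Y$ lies within distance $D$ of $r$~(\cite{Few}). Second, a finite set of points in the plane can be ordered in polynomial time, along a space-filling curve, so that the induced tour on any subset of at most $k$ points is within a factor of $O(\log k)$ of the shortest one~(\cite{PB}).

\begin{proof}[Proof of Theorem~\ref{thm:obl}(b)]
Let $\tau$ visit the sets $U_i=\{v:2^{i-1}<d(r,v)\le2^i\}$ by increasing $i$, each in the space-filling order. Fix $A$ with $|A|\le k$, and let $A_i=A\cap U_i$, $Z_i=\trp(A_i)$ and $L_i=\tsp(A_i)$.

In an optimal latency tour of $A_j$, the vertices of latency at most $L_j/4$ lie on a closed tour from $r$ of length at most $L_j/2$. So the set $Y$ of remaining vertices has $\tsp(Y)\ge L_j/2$, which forces $|Y|\ge L_j^2/(\kappa2^{j+1})^2$. Since $Z_j\ge|Y|L_j/4$, we obtain $L_j=O(2^{2j/3}Z_j^{1/3})$. Also, $|A_i|\le k$ and $|A_i|\le Z_i/2^{i-1}$ give $|A_i|\le k^{1/3}(Z_i/2^{i-1})^{2/3}$. The closed tour from $r$ that visits $A_j$ in the order of $\tau$ has length $O(\log k)\cdot L_j$. Therefore
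$$\lat_\tau^A\;\le\;O(\log k)\sum_i|A_i|\sum_{j\le i}L_j\;\le\;O(k^{1/3}\log k)\sum_{q\ge0}2^{-2q/3}\sum_iZ_i^{2/3}Z_{i-q}^{1/3}\;.$$
By H\"older's inequality and~\eqref{eq:super}, each inner sum is at most $\trp(A)$.
\end{proof}

\appendix
\section{Choice of $h$ in proof of Theorem~\ref{thm:hard}}\label{app:h}

We may assume $\epsilon<1/10$. Write $F=F_{2h}$ and $F'=F_{2h+1}$, and recall that $\ell=\nu^F$. Once $\nu$ is large in terms of $h$, the bounds in~\eqref{eq:nk} become
\begin{align*}
n&\le\nu^{F'+3F+1}, & k&\le\nu^{2F+1} &&\text{in the tree case, where }K=\ell;\\
n&\le\nu^{F'+5F+1}, & k&\le\nu^{3F+1} &&\text{in the planar case, where }K=4\ell^2.
\end{align*}
As $h\to\infty$ we have $F\to\infty$ and $F'/F\to\varphi$. Hence
$$\frac{F-5}{F'+3F+1}\to\frac1{3+\varphi},\qquad\frac{F-5}{2F+1}\to\frac12,\qquad\frac{F-5}{F'+5F+1}\to\frac1{5+\varphi},\qquad\frac{F-5}{3F+1}\to\frac13\;.$$
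Fix $h\ge2$ so that each of the four fractions is within $\epsilon$ of its limit. Then each of the four ratios in Theorem~\ref{thm:hard} is at most $\nu^{F-5}$ on the corresponding instances.

\end{document}
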